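\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Path}[1]{\overset{#1}{\Longrightarrow}}

\begin{document}

\begin{abstract}
A symbolic model replaces a control system by a transition system with finitely or countably many states. Pola, Girard and Tabuada proved that an incrementally globally asymptotically stable control system has approximately bisimilar symbolic models once time has been sampled. We prove that, under the same stability assumption, sampling is not needed. Suppose that the input signals include the constants and are closed under shifts and concatenation. Then, on any bounded forward invariant set, the transition system formed by all trajectories of all durations is approximately bisimilar to a finite one, with any prescribed precision. Elapsed time can be matched too, up to an arbitrarily small error that does not accumulate. If the system evolves in $\R^n$ and contracts exponentially in some norm, then $O(\eps^{1-2n}\log(1/\eps))$ states suffice for precision $\eps$. The exponent $2n-1$ is optimal: for each $n\geq2$ there is a continuously differentiable system in this class that requires $\eps^{1-2n+o(1)}$ states, although $O(\eps^{-n})$ states suffice after sampling with a fixed period.
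\end{abstract}

\title[Symbolic models without time sampling]{Approximately bisimilar symbolic models\\ for incrementally stable control systems\\ without time sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Bisimulation \cite{Milner,Park} compares two systems through the choices that they offer: any move of either one must have an answer in the other, and the same must be true after the move. When a continuous system is bisimilar to a finite one, questions about its behavior become questions about a finite graph. Exact finite bisimulations are known only for special dynamics. This motivates the \emph{approximate bisimulation} of Girard and Pappas \cite{GP07}, in which related states need only have nearby outputs.

Earlier constructions of symbolic models can be grouped by how they treat time:
\begin{itemize}
\item[(i)] \textbf{Exact bisimulation}: transitions of every duration are allowed, for structured classes such as timed automata \cite{AD94} and o-minimal hybrid systems \cite{LPS00};
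\item[(ii)] \textbf{Periodic sampling}: incrementally stable nonlinear systems are covered, but all transitions have one duration \cite{PGT08,PT09,GPT10};
\item[(iii)] \textbf{Timing tolerances}: the sampling instants are perturbed \cite{KGS18,KSH17}, or durations are matched only approximately \cite{HMP05,JDDP09,YJLWZ16};
\item[(iv)] \textbf{One--sided relations}: the behavior between samples is covered by simulation relations or robustness margins \cite{LO16,Liu19,YD19}.
\end{itemize}
Section \ref{sec:disc} compares our results with each of these.

Our starting point is the paper of Pola, Girard and Tabuada \cite{PGT08}. It associates with a control system $\Sigma$ the transition system $T(\Sigma)$ of all its trajectories, and asks for symbolic models approximately equivalent to $T(\Sigma)$. Its main theorem, which assumes incremental global asymptotic stability, is proved for the subsystem $T_\tau(\Sigma)$ of transitions of one sufficiently long duration $\tau$. The resulting model does not describe the states visited between samples, or the choices available at those states.

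Here we treat $T(\Sigma)$ itself. We work on a bounded forward invariant set, with a class of inputs that contains the constants and is closed under shifts and concatenation. \emph{We prove that if $\Sigma$ is incrementally globally asymptotically stable, then for every $\eps>0$ the unsampled system $T(\Sigma)$ is $\eps$--bisimilar to a finite transition system, and elapsed time can be matched forever within any positive tolerance} (Theorem \ref{th:main}). The same construction gives finite models of $T_\tau(\Sigma)$ for every $\tau>0$. We then determine the cost of removing the sampling. \emph{For systems in $\R^n$ that contract exponentially in a norm, $O(\eps^{1-2n}\log(1/\eps))$ states suffice, and in the worst case every model needs a number of states of order at least $\eps^{1-2n}$} (Theorems \ref{th:upper} and \ref{th:lower}). The lower bound uses a potential function that Wang \cite{Wang24} introduced for approximate counting.

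\section{Control systems and stability notions}

\subsection{Notations}
We write $\R^+$ and $\R_0^+$ for the positive and the nonnegative reals. On $\R^n$, $\|\cdot\|$ is the infinity norm, $\|\cdot\|_1$ is its dual, $\|\cdot\|_2$ is the Euclidean norm and $\langle\cdot,\cdot\rangle$ is the inner product. Distances and diameters refer to $\|\cdot\|$. The lattice $\eta\mathbb{Z}^n$ is denoted by $[\R^n]_\eta$, and the convex hull of a set $S$ by $\operatorname{co}S$. A continuous function $\beta:\R_0^+\times\R_0^+\to\R_0^+$ is of class $\mathcal{KL}$ if each $\beta(\cdot,t)$ is strictly increasing and vanishes at $0$, and each $\beta(r,\cdot)$ decreases to $0$.

\subsection{Control systems}
\begin{definition}\label{def:sys}
A \emph{control system} $\Sigma=(\R^n,U,\mathcal U,f)$ consists of:
\begin{itemize}
\item the state space $\R^n$ and a nonempty input set $U\subseteq\R^m$;
\item a set $\mathcal U$ of measurable, locally essentially bounded signals $\R_0^+\to U$, which contains the constant signals and is closed under time shifts and concatenation;
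\item a continuous map $f:\R^n\times U\to\R^n$ that is Lipschitz in $x$ on each compact set, uniformly in $u\in U$.
\end{itemize}
\end{definition}

The requirement on constants, shifts and concatenation is not made in \cite{PGT08}. It says that the input may be changed at any instant. It holds for the class of all measurable locally essentially bounded signals, and for the piecewise constant ones. The set $U$ need not be bounded or convex.

We denote by $\bx(t,x,\bu)$ the solution of $\dot\bx=f(\bx,\bu)$ at time $t$ with initial state $x$. A nonempty set $X\subseteq\R^n$ is \emph{forward invariant} if no trajectory leaves it. A bounded forward invariant set plays the role of the bounded state space under which the models of \cite{PGT08} are finite.

\subsection{Stability notions}
\begin{definition}[\cite{Angeli}]
$\Sigma$ is \emph{incrementally globally asymptotically stable} ($\delta$--GAS) if its solutions exist for all $t\ge0$ and, for some $\beta\in\mathcal{KL}$,
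\begin{equation}\label{eq:gas}
\|\bx(t,x,\bu)-\bx(t,y,\bu)\|\le\beta(\|x-y\|,t)
\end{equation}
for all $t\geq 0$, $x,y\in\R^n$ and $\bu\in\mathcal U$.
\end{definition}

Two stronger properties will be used, only for counting states. A $\delta$--GAS system is \emph{exponentially $\delta$--GAS} if one can take $\beta(r,t)=C_0e^{-\lambda t}r$ with $C_0\ge1$ and $\lambda>0$. It is \emph{contractive} if there are a norm $|\cdot|$ and $\lambda>0$ such that, for all $t,x,y,\bu$,
\begin{equation}\label{eq:contr}
|\bx(t,x,\bu)-\bx(t,y,\bu)|\le e^{-\lambda t}|x-y|.
\end{equation}
In that case we fix $\Lambda\ge1$ with $\Lambda^{-1}\|z\|\le|z|\le\Lambda\|z\|$ for all $z$, and $\Sigma$ is exponentially $\delta$--GAS with $C_0=\Lambda^2$. Every asymptotically stable linear system is contractive.

\section{Approximate bisimulation}

A \emph{transition system} $T=(Q,L,\longrightarrow,\R^n,H)$ has a set of states $Q$, a set of labels $L$, a transition relation contained in $Q\times L\times Q$, and an output map $H:Q\to\R^n$. It is \emph{finite} or \emph{countable} if both $Q$ and $L$ are.

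Fix a forward invariant set $X$ of $\Sigma$. The transition system $T(\Sigma)$ has state set $X$, output $H(x)=x$, and transitions
\[
x\xrightarrow{t}y\quad\text{if } t\in\R^+\text{ and } y=\bx(t,x,\bu)\text{ for some }\bu\in\mathcal U.
\]
Keeping only $t=\tau$ gives $T_\tau(\Sigma)$. In \cite{PGT08} these transitions are labeled by inputs. This makes no difference to the following notion, which does not compare labels.

\begin{definition}[{\cite{GP07}, in the form used in \cite{PGT08}}]\label{def:bis}
Transition systems $T_1$ and $T_2$ are \emph{$\eps$--bisimilar} if there is a relation $R\subseteq Q_1\times Q_2$, projecting onto both $Q_1$ and $Q_2$, such that for each $(q_1,q_2)\in R$:
\begin{itemize}
\item[(i)] $\|H_1(q_1)-H_2(q_2)\|\le\eps$;
\item[(ii)] for each transition $q_1\to p_1$ there is a transition $q_2\to p_2$ with $(p_1,p_2)\in R$;
\item[(iii)] for each transition $q_2\to p_2$ there is a transition $q_1\to p_1$ with $(p_1,p_2)\in R$.
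\end{itemize}
\end{definition}

For $T_\tau(\Sigma)$ this notion preserves time, because time is proportional to the number of transitions. For $T(\Sigma)$ it does not, so we shall establish a stronger property. A \emph{timed model} is a transition system whose labels are positive numbers, read as durations. We write $q\Path{t}p$ if some path from $q$ to $p$ has total duration $t$. The empty path is allowed and has duration $0$.

\begin{definition}\label{def:timed}
$T(\Sigma)$ is \emph{$(\eps,\theta)$--bisimilar} to a timed model $T$ if there is a set $R\subseteq X\times Q\times[-\theta,\theta]$ such that every $x\in X$ and every $q\in Q$ occur in some triple of $R$ with last entry $0$, and for each $(x,q,s)\in R$:
\begin{itemize}
\item[(i)] $\|x-H(q)\|\le\eps$;
\item[(ii)] for each $x\xrightarrow{t}y$ there is $q\Path{t'}p$ with $(y,p,s+t-t')\in R$;
\item[(iii)] for each $q\Path{t'}p$ there is $x\xrightarrow{t}y$ with $(y,p,s+t-t')\in R$.
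\end{itemize}
\end{definition}

The \emph{lag} $s$ is the difference between the total times elapsed in the two systems. Thus $\theta$ bounds the accumulated timing error, in the spirit of \cite{HMP05}. A countable model cannot achieve $\theta=0$, since its paths have only countably many durations.

Given a timed model $T$, let $T^*$ have the same states and outputs, a single label, and one transition from $q$ to $p$ whenever $T$ has a path, possibly empty, from $q$ to $p$. Define $T^k$ in the same way from paths of exactly $k$ transitions. Dropping the lag from $R$ shows that if $T(\Sigma)$ is $(\eps,\theta)$--bisimilar to $T$, then it is $\eps$--bisimilar to $T^*$.

\section{Symbolic models without time sampling}\label{sec:main}

In \cite{PGT08} the error made by rounding to a lattice is paid for by the contraction gained over one period. A very short transition gains almost no contraction, and $T(\Sigma)$ can make arbitrarily many such transitions in a row. We therefore let the model wait until the system has moved for a definite time. The motion that the model still owes is recorded in the bisimulation relation, so it adds no states to the model.

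Let $X$ be bounded and forward invariant. Fix a compact box $K$ containing all points within distance $2$ of $X$, and a Lipschitz constant $\kappa\ge1$ for $f$ on $K$. The map $f$ is bounded on $K\times U$. Indeed, for $x_0\in X$ and a constant input $u$ the trajectory stays in $K$, so
\[
\|\bx(1,x_0,u)-x_0-f(x_0,u)\|\le\kappa\operatorname{diam}K,
\]
and hence $\|f\|\le(1+2\kappa)\operatorname{diam}K$ on $K\times U$. Fix any bound $M\ge1$ for $\|f\|$ on this set. Let $\pi$ be the coordinatewise projection onto $K$, and put
\[
\tilde f(x,u)=f(\pi(x),u),\qquad F(x)=\operatorname{co}\tilde f(x,U).
\]
On all of $\R^n$, $\tilde f$ is bounded by $M$ and is $\kappa$--Lipschitz in $x$. We shall use two properties of $F$:
\begin{itemize}
\item[(F1)] each $v\in F(x)$ is within $\kappa\|x-y\|$ of some element of $F(y)$;
\item[(F2)] $tF(q)=\{\int_0^t\tilde f(q,\bu(\sigma))\,d\sigma:\bu\in\mathcal U\}$ for all $q\in\R^n$ and $t>0$.
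\end{itemize}
For (F1), use the same convex combination at $x$ and at $y$. For (F2), a convex combination is realized by a piecewise constant input. Conversely, the mean of a bounded measurable function with values in a convex subset of $\R^n$ belongs to that subset.

Choose $h\in(0,1]$ and set $\eta=h^2$. Let $A\subseteq[\R^n]_\eta$ and let $D\subseteq[h,2h]$ be finite. For $q,p\in A$ and $t\in D$, declare
\begin{equation}\label{eq:trans}
q\xrightarrow{t}p\quad\text{if}\quad\|p-q-tv\|\le\eta/2\ \text{ for some }v\in F(q).
\end{equation}
Any such $v$ is a \emph{velocity} of the transition. The pair $(A,D)$ is \emph{admissible} if:
\begin{itemize}
\item[(A1)] every point of $\R^n$ is within distance $h$ of $A$;
\item[(A2)] for all $q\in A$ and $v\in F(q)$ there is a transition $q\xrightarrow{t}p$ with a velocity $\hat v$ such that $2hv-t\hat v\in(2h-t)F(q)$.
\end{itemize}
The \emph{full lattice}, given by $A=[\R^n]_\eta$ and $D=\{h\}$, is admissible: take $\hat v=v$. A sparser admissible pair is constructed in Section \ref{sec:contr}. Define the timed model
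\[
T_{h,A,D}(\Sigma):=(Q,D,\longrightarrow,\R^n,H),
\]
where:
\begin{itemize}
\item $Q$ consists of the points of $A$ within distance $h$ of $X$, together with all points reachable from them through \eqref{eq:trans};
\item $\longrightarrow$ is given by \eqref{eq:trans};
\item $H(q)=q$.
\end{itemize}
This construction uses only values of $f$. It requires neither trajectories nor reachable sets of $\Sigma$. The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $\Sigma$ be a $\delta$--GAS control system as in Definition \ref{def:sys}, let $X$ be bounded and forward invariant, and let $\eps\in(0,1]$ and $\theta>0$. Suppose that $r>0$, $\ell\ge1$ and $h\in(0,1]$ satisfy
\begin{equation}\label{eq:cond}
\beta(r,\ell)+\Delta\le r,\qquad \beta(r,0)+2\Delta\le\eps,\qquad 2h\le\theta,
\end{equation}
where $\Delta:=23\,\kappa M\ell e^{\kappa\ell}h$. Let $(A,D)$ be admissible and put $T=T_{h,A,D}(\Sigma)$. Then:
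\begin{itemize}
\item[(a)] $T$ is finite and $T(\Sigma)$ is $(\eps,\theta)$--bisimilar to $T$. In particular, $T(\Sigma)$ is $\eps$--bisimilar to the finite transition system $T^*$.
\item[(b)] For the full lattice, $T_{kh}(\Sigma)$ is also $\eps$--bisimilar to $T^k$ for every integer $k\ge1$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:cond} can always be met. Take $r$ with $\beta(r,0)\le\eps/2$, then $\ell$ with $\beta(r,\ell)\le r/2$, and then any sufficiently small $h$. Since $h$ can be chosen to divide a given $\tau$, part (b) recovers the existence of finite models for $T_\tau(\Sigma)$, with no restriction on $\tau$.

The proof uses the following bookkeeping. A \emph{configuration} is a tuple $(x,q,s,b)$ with
\[
x\in X,\qquad q\in Q,\qquad s\in[0,4h],\qquad b\in sF(q).
\]
Here $s$ is the lag and $b$, the \emph{backlog}, is the displacement that the model owes. A configuration is \emph{initial} if $s=0$, $b=0$ and $\|x-q\|\le h$. There are two operations on configurations.
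\begin{itemize}
\item \emph{Advance.} Given $\bu\in\mathcal U$ and $0<t\le4h-s$, pass to
\[
\Big(\bx(t,x,\bu),\ q,\ s+t,\ b+\int_0^t\tilde f(q,\bu(\sigma))\,d\sigma\Big).
\]
This is a configuration, by (F2) and the convexity of $F(q)$.
\item \emph{Update.} Given a transition $q\xrightarrow{t}p$ with a velocity $v$ such that $t\le s$ and $b-tv\in(s-t)F(q)$, pass to $(x,p,s-t,b')$, where $b'\in(s-t)F(p)$ satisfies
\[
\|b'-(b-tv)\|\le(s-t)\kappa\|p-q\|.
\]
Such a $b'$ exists by (F1).
\end{itemize}
A configuration is \emph{reachable} if it results from an initial one by finitely many operations.

\begin{lemma}\label{lem:close}
Under the hypotheses of Theorem \ref{th:main}, every reachable configuration satisfies $\|x-q\|\le\eps$.
\end{lemma}

\begin{proof}
From \eqref{eq:cond} we have $h\le\Delta\le r$ and $4h\le4Mh\le\Delta\le1\le\ell$. We follow the point $\xi=q+b$ along a sequence of operations. Note that $\|b\|\le4Mh$ throughout.

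During an advance, $\dot\xi=\tilde f(q,\bu)$. Therefore, almost everywhere,
\begin{equation}\label{eq:drift}
\|\dot\xi-\tilde f(\xi,\bu)\|\le\kappa\|b\|\le4\kappa Mh.
\end{equation}
In an update, $\|p-q\|\le2Mh+\eta/2\le3Mh$ and $s-t\le3h$. So $\xi$ jumps by at most
\begin{equation}\label{eq:jump}
\|p-q-tv\|+\|b'-(b-tv)\|\le\tfrac12h^2+9\kappa Mh^2\le\tfrac{19}{2}\kappa Mh^2.
\end{equation}

Measure time by the total duration of the advances. Splitting advances where necessary, cut the sequence into stretches of duration $\ell$, followed by a last stretch of duration at most $\ell$. Each update lowers the lag by at least $h$, and the lag stays in $[0,4h]$. Hence a stretch contains at most $(\ell+4h)/h\le2\ell/h$ updates.

Consider a stretch that starts with values $x_0,\xi_0$ such that $\|x_0-\xi_0\|\le r$. The first stretch does so, because $h\le r$. Let $\bu\in\mathcal U$ be the concatenation of the inputs used in the stretch. By \eqref{eq:drift} and \eqref{eq:jump}, at any stage of the stretch with elapsed time $t$,
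\[
\Big\|\xi-\xi_0-\int_0^t\tilde f(\xi(\sigma),\bu(\sigma))\,d\sigma\Big\|\le4\kappa Mh\ell+19\kappa Mh\ell=23\kappa Mh\ell.
\]
Let $z(t)=\bx(t,\xi_0,\bu)$. By \eqref{eq:gas}, $z(t)$ is within $\beta(r,t)\le1$ of the current state $x=\bx(t,x_0,\bu)\in X$. Thus $z$ stays in $K$ and solves $\dot z=\tilde f(z,\bu)$. Gronwall's inequality gives $\|\xi-z(t)\|\le\Delta$, and so
\[
\|x-\xi\|\le\beta(r,t)+\Delta.
\]
For $t=\ell$ the right side is at most $r$, so the next stretch also starts with error at most $r$. By induction the estimate holds in every stretch. Consequently
\[
\|x-q\|\le\|x-\xi\|+\|b\|\le\beta(r,0)+\Delta+4Mh\le\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) Let $R$ be the set of triples $(x,q,s)$ such that $s<2h$ and $(x,q,s,b)$ is reachable for some $b$. The lags lie in $[0,\theta]$, and condition (i) of Definition \ref{def:timed} is Lemma \ref{lem:close}. Fix a reachable configuration $(x,q,s,b)$ with $s<2h$.

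To check (ii), let $y=\bx(t,x,\bu)$. Advance along $\bu$, pausing whenever the lag reaches $2h$, including at the final instant. At a pause the backlog equals $2hv$ for some $v\in F(q')$, where $q'$ is the current state of the model. So (A2) provides an update, after which the lag is at most $h$. Successive pauses are at least $h$ apart, so there are finitely many. The updates form a path $q\Path{t'}p$, and the final configuration has state $y$ and lag $s+t-t'<2h$. Thus $(y,p,s+t-t')\in R$.

To check (iii), consider first one transition $q\xrightarrow{t}p$, with velocity $v$. By (F2) there is $\bu\in\mathcal U$ with $\int_0^t\tilde f(q,\bu)\,d\sigma=tv$. Since $s+t<4h$, we may advance to $(y,q,s+t,b+tv)$, where $y=\bx(t,x,\bu)$. The update along the given transition is now allowed, because
\[
(b+tv)-tv=b\in sF(q).
\]
It yields $(y,p,s)\in R$. A nonempty path is matched by repeating this step and concatenating the inputs. The empty path is matched by any advance of positive duration less than $2h-s$.

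By (A1), every $x\in X$ occurs in an initial configuration. Every $q\in Q$ is the end of a path that starts at the model state of an initial configuration. Since transitions of the model are matched without changing the lag, $q$ occurs in $R$ with lag $0$. In particular, $Q$ consists of lattice points within $\eps$ of the bounded set $X$, and is finite.

(b) Let $R_0$ be the set of pairs $(x,q)$ such that $(x,q,0,0)$ is reachable. We have just seen that $R_0$ projects onto $X$ and onto $Q$, and that from a pair in $R_0$ each transition of $T$ is matched, within $R_0$, by a trajectory of duration $h$. Conversely, an advance of duration $h$ from $(x,q,0,0)$ produces a backlog $hv$ with $v\in F(q)$. The update with velocity $v$ to a lattice point nearest to $q+hv$ returns both lag and backlog to zero. Repeating these steps $k$ times and using Lemma \ref{lem:close} proves (b).
\end{proof}

The input that realizes a nonempty path of $T$ depends only on the path, and has exactly the same duration. It can therefore be applied in open loop. Every intermediate point of an advance is a reachable configuration, so the trajectory is within $\eps$ of the current symbolic state at every instant.

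\begin{remark}
If only a countable model is wanted, $X$ may be all of $\R^n$ and a short argument suffices. For a $\delta$--GAS system put
\[
\mathbf d(x,y)=\sup_{t\ge0,\ \bu\in\mathcal U}\|\bx(t,x,\bu)-\bx(t,y,\bu)\|.
\]
This metric lies between $\|x-y\|$ and $\beta(\|x-y\|,0)$, and does not increase under a common input. Take as states the pairs $(q,\rho)\in\mathbb Q^n\times\mathbb Q$ with $0<\rho<\min\{\eps,\theta\}$, with output $q$. For rational $t'>0$ and $\rho'>\rho$, allow $(q,\rho)\xrightarrow{t'}(p,\rho')$ if some $t>0$ and $\bu\in\mathcal U$ satisfy
\[
\max\{\mathbf d(\bx(t,q,\bu),p),\,|t-t'|\}\le\rho'-\rho.
\]
The triples $(x,(q,\rho),s)$ with $\mathbf d(x,q)<\rho$ and $|s|<\rho$ satisfy Definition \ref{def:timed}. Indeed, transitions are matched by using the same $\bu$ and $t$ and the triangle inequality, and empty paths by sufficiently short trajectories. This model has infinitely many states in every ball, so it gives no information about finiteness.
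\end{remark}

\section{Contractive control systems}\label{sec:contr}

We now count states. Under exponential stability $h$ can be proportional to $\eps$, so the full lattice has mesh of order $\eps^2$. For contractive systems one power of $\eps$ can be saved, up to a logarithm, by choosing the duration of each transition so that it ends on a sparse family of hyperplanes.

\begin{theorem}\label{th:upper}
Let $X$ be bounded and forward invariant, and let $\eps\in(0,1]$. Then $T(\Sigma)$ is $(\eps,\eps)$--bisimilar to a finite timed model with at most
\begin{itemize}
\item[(a)] $C\eps^{-2n}$ states, if $\Sigma$ is exponentially $\delta$--GAS;
\item[(b)] $C\eps^{1-2n}\log(2/\eps)$ states, if $\Sigma$ is contractive.
\end{itemize}
The constant $C$ depends only on $n,K,\kappa,M,\lambda$, and on $C_0$ in (a) or $\Lambda$ in (b).
\end{theorem}

The difficulty in (b) is that a slow motion may not reach a hyperplane in time $2h$. To locate the states where this matters, define
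\[
S(x,\nu)=\sup_{u\in U}\langle\nu,\tilde f(x,u)\rangle,\qquad\psi(x)=\min_{\|\nu\|_1=1}S(x,\nu).
\]
The function $S$ is continuous, $\psi$ is $\kappa$--Lipschitz, and $|\psi|\le M$. If $\psi(q)<0$, every $v\in F(q)$ has $\|v\|\ge|\psi(q)|$. If $\psi(q)>0$, separation from the convex set $F(q)$ shows that $F(q)$ contains every vector of norm less than $\psi(q)$. Hence
\begin{equation}\label{eq:slow}
v\in F(q)\ \text{ and }\ \|v\|<|\psi(q)|/2\quad\text{imply}\quad 0\in F(q)\ \text{ and }\ 2v\in F(q).
\end{equation}
The hyperplanes will be dense only where $|\psi|$ is small. Contractivity makes that region thin.

\begin{lemma}\label{lem:vol}
If $\Sigma$ is contractive, there is $C_1$, depending only on $n,K,\kappa,\lambda,\Lambda$, such that for all $\alpha>0$ the set $Z=\{x\in K:|\psi(x)|\le\alpha\}$ has volume at most $C_1\alpha$.
\end{lemma}

\begin{proof}
Cover the sphere $\|\nu\|_1=1$ by finitely many closed caps $N_j$, with centers $\nu_j$ on the sphere and radius $\lambda/(2\kappa\Lambda^2)$ in the norm $\|\cdot\|_1$. Let $z_j$ maximize $\langle\nu_j,z\rangle$ over $|z|\le1$, and let $m_j$ be the maximum. Then $|z_j|=1$, $\|z_j\|\le\Lambda$ and $m_j\ge1/\Lambda$.

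Let $x$ and $y=x+tz_j$ lie in $K$, with $t>0$. For a constant input $u$, \eqref{eq:contr} gives
\[
\langle\nu_j,\bx(\sigma,y,u)-\bx(\sigma,x,u)\rangle\le m_jte^{-\lambda\sigma}\qquad(\sigma\ge0),
\]
with equality at $\sigma=0$. Differentiating there, we obtain $\langle\nu_j,f(y,u)-f(x,u)\rangle\le-\lambda t/\Lambda$. Since $\|f(y,u)-f(x,u)\|\le\kappa\Lambda t$, it follows that
\begin{equation}\label{eq:desc}
S(y,\nu)\le S(x,\nu)-\frac{\lambda t}{2\Lambda}\qquad\text{for all }\nu\in N_j.
\end{equation}

Let $Z_j$ be the closed set of points of $Z$ at which the minimum defining $\psi$ is attained in $N_j$. If $x$ and $y=x+tz_j$ both belong to $Z_j$, with $t>0$, then \eqref{eq:desc} gives
\[
-\alpha\le\psi(y)\le\psi(x)-\frac{\lambda t}{2\Lambda}\le\alpha-\frac{\lambda t}{2\Lambda}.
\]
So $t\le4\Lambda\alpha/\lambda$, and every line parallel to $z_j$ meets $Z_j$ in a set of diameter at most $4\Lambda^2\alpha/\lambda$. Since $Z_j\subseteq K$, Fubini's theorem bounds its volume by a constant times $\alpha$. The sets $Z_j$ cover $Z$.
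\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Take $r=\eps/(2C_0)$ and $\ell=\max\{1,\lambda^{-1}\log(2C_0)\}$, and choose $h$ so that $\Delta=r/2$. Then \eqref{eq:cond} holds with $\theta=\eps$, and $h$ is a constant multiple of $\eps$. All states of the model in Theorem \ref{th:main} are points of $[\R^n]_\eta$ within distance $1$ of $X$. The full lattice therefore gives (a).

For (b), define the \emph{level} $k(p)$ of $p\in[\R^n]_\eta$ as the largest integer $k\ge1$ with $8\kappa M2^kh\le|\psi(p)|$, or as $0$ if there is none. Then
\begin{equation}\label{eq:level}
|\psi(p)|\le16\kappa M2^{k(p)}h,\qquad 2^{k(p)}\le1/h.
\end{equation}
Let $A$ consist of the $p\in[\R^n]_\eta$ having at least one coordinate in $2^{k(p)}\eta\mathbb Z$. Choose an integer $N>M/h$ and let $D=\{h+jh/N:j=0,\dots,N\}$.

We first show that $(A,D)$ is admissible. If $k_*$ is the largest integer with $2^{k_*}\le1/h$, then $A$ contains $[\R^n]_{2^{k_*}\eta}$, whose mesh is at most $h$. This gives (A1).

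For (A2), let $q\in A$ and $v\in F(q)$. Suppose first that $\|v\|<|\psi(q)|/2$. By \eqref{eq:slow}, the loop $q\xrightarrow{h}q$ is a transition with velocity $\hat v=0$, and $2hv\in hF(q)$, as required.

Suppose now that $\|v\|\ge|\psi(q)|/2$. We take $\hat v=v$, so that $2hv-t\hat v\in(2h-t)F(q)$ for every $t\in D$. Let $p_t$ be obtained by rounding each coordinate of $q+tv$ to a nearest multiple of $\eta$. It suffices to find $t\in D$ with $p_t\in A$. Let $k$ be the largest level of the points $p_t$, $t\in D$. If $k=0$, they all belong to $A$. If $k\ge1$, then $\|p_t-q\|\le3Mh$ gives
\[
|\psi(q)|\ge8\kappa M2^kh-3\kappa Mh\ge2^{k+1}h,
\]
so $\|v\|\ge2^kh$. As $t$ ranges over $[h,2h]$, some coordinate of $q+tv$ thus covers an interval of length at least $2^k\eta$, and equals a multiple of $2^k\eta$ at some time $t_*$. Choose $t\in D$ with $|t-t_*|\le h/(2N)<\eta/(2M)$. The corresponding coordinate of $p_t$ is that same multiple. Since $k(p_t)\le k$, we have $p_t\in A$.

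Theorem \ref{th:main} now applies, and it remains to count the states of each level $k$. Partition $\R^n$ into half-open cubes of side $2^k\eta\le h$ with vertices in $[\R^n]_{2^k\eta}$. A cube containing a state of level $k$ lies in $K$, and by \eqref{eq:level} we have $|\psi|\le17\kappa M2^kh$ on it. By Lemma \ref{lem:vol} there are at most
\[
17\kappa MC_12^kh\,(2^k\eta)^{-n}
\]
such cubes. Each contains at most $n2^{k(n-1)}$ points of $A$ of level $k$. So there are at most $17n\kappa MC_1h^{1-2n}$ states of level $k$. By \eqref{eq:level} there are at most $1+\log_2(1/h)$ levels, which proves (b).
\end{proof}

\section{Control systems that require large symbolic models}\label{sec:lower}

We show that the exponent $2n-1$ cannot be lowered, even if the timing requirement is dropped and the model is an arbitrary finite transition system. Let $n\ge2$ and $d=n-1$. Write the state as $(w,y)\in\R\times\R^d$ and consider
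\begin{equation}\label{eq:ex}
\Sigma_\gamma:\quad\dot w=-w,\qquad\dot y=-y+u\,w^2\gamma(w),\qquad u\in[0,1],
\end{equation}
with any input class allowed by Definition \ref{def:sys}. Here $\gamma$ belongs to the set $\Gamma$ of $C^1$ maps $\R\to\R^d$ that vanish outside $[1/2,1]$ and satisfy $\|\gamma'(w)\|_2\le1/2$ for all $w$.

For $\gamma\in\Gamma$ we have $\|\gamma(w)\|_2\le1/8$, so $w^2\gamma(w)$ is bounded by $1$ and is $1$--Lipschitz in the Euclidean norm. Hence $X=[0,1]\times[-1,1]^d$ is forward invariant, and
\[
\langle x-\bar x,f(x,u)-f(\bar x,u)\rangle\le-\tfrac12\|x-\bar x\|_2^2.
\]
Thus $\Sigma_\gamma$ is contractive. One can take $\lambda=1/2$, $\Lambda=\sqrt n$, $K=[-3,3]^n$, $\kappa=2$ and $M=4$, so on this family the constant in Theorem \ref{th:upper}(b) depends only on $n$.

Let $\mathcal N(\gamma,\eps)$ be the least number of states of a finite transition system that is $\eps$--bisimilar to $T(\Sigma_\gamma)$ on $X$, in the sense of Definition \ref{def:bis}.

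\begin{theorem}\label{th:lower}
For each $n\ge2$ there are $c,\eps_0>0$ with the following properties.
\begin{itemize}
\item[(a)] For every $\eps\in(0,\eps_0]$ there is a $C^\infty$ map $\gamma\in\Gamma$ with $\mathcal N(\gamma,\eps)\ge c\,\eps^{1-2n}$.
\item[(b)] There is a single $\gamma\in\Gamma$ with $\mathcal N(\gamma,\eps)\ge c\,\eps^{1-2n}(\log(1/\eps))^{-5n}$ for all $\eps\in(0,\eps_0]$.
\end{itemize}
\end{theorem}

For comparison, \eqref{eq:gas} holds here with $\beta(r,t)=\sqrt n\,e^{-t/2}r$. With $\tau=\log(4n)$, Theorem 4.1 of \cite{PGT08} allows a lattice of mesh proportional to $\eps$. So $O(\eps^{-n})$ states suffice for $T_\tau(\Sigma_\gamma)$ on $X$.

In the proof $w$ serves as a clock. For $w>0$ put $Y=y/w$. Then $\dot Y=u\,w\gamma(w)$. So, when $w$ decreases from $w^+$ to $w^-$, the vector $Y$ changes by
\begin{equation}\label{eq:Y}
\int_{w^-}^{w^+}u\,\gamma(\omega)\,d\omega,
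\end{equation}
with $u$ regarded as a function of $w$. We choose $\gamma$ so that the input acts on one coordinate of $Y$ at a time, with pauses in between.

Fix a smooth function $\varphi\ge0$ supported in $(0,1)$, with $|\varphi'|\le1/2$ and $c_0:=\int\varphi\in(0,1)$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$, and let $i(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. Given an integer $J\ge1$, a width $\alpha>0$, an amplitude $\zeta\in(0,1]$ and a point $w_0$, set $w_j=w_0-3\alpha j$. We say that $\gamma$ contains a \emph{$(J,\alpha,\zeta)$--comb} if, for some $w_0$, the interval $I=[w_{Jd}-\alpha,w_0+\alpha]$ lies in $[1/2,1]$ and
\[
\gamma(w)=\zeta\alpha\sum_{j=1}^{Jd}\varphi\Big(\frac{w-w_j-\alpha}{\alpha}\Big)e_{i(j)}\qquad\text{for }w\in I.
\]
The interval $I$ has length at most $5Jd\alpha$, and $\|\gamma'\|_2\le\zeta/2$ on it. The map $\gamma$ vanishes within distance $\alpha$ of each of $w_0,\dots,w_{Jd}$. Between $w_j$ and $w_{j-1}$ it has one bump, with integral $\mu e_{i(j)}$, where $\mu:=c_0\zeta\alpha^2$.

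\begin{lemma}\label{lem:comb}
If $\gamma\in\Gamma$ contains a $(J,\alpha,\zeta)$--comb and $J\mu\ge24d\eps$, then $\mathcal N(\gamma,\eps)\ge\frac12J\mu^{-d}$.
\end{lemma}

\begin{proof}
Let $R$ be as in Definition \ref{def:bis}, between $T(\Sigma_\gamma)$ and a system with a finite state set $Q$. The cells $C_q=\{x:(x,q)\in R\}$ cover $X$ and have diameter at most $2\eps$. Since $J\alpha\le1$, we have $2\eps\le J\mu\le\alpha$.

For $0\le j\le Jd$, let $Q_j$ be the set of states whose cell meets the hyperplane $w=w_j$. The cell of such a state lies in the slab $|w-w_j|\le\alpha$. In particular, the sets $Q_j$ are disjoint. For $q\in Q_j$ let
\[
B_q=\prod_{l=1}^d[a_l(q),b_l(q)]
\]
be the smallest closed box containing $Y(C_q)$. On $C_q$ we have $w\ge1/2$ and $\|y\|\le1$. Hence each side of $B_q$ has length at most $2\cdot2\eps+4\cdot2\eps=12\eps$.

\emph{Step 1: translates of boxes.} Let $1\le j\le Jd$, $q\in Q_{j-1}$ and $i=i(j)$. We claim that each of $B_q$ and $B_q+\mu e_i$ is contained in $B_p$ for some $p\in Q_j$.

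Consider any transition $q\to p$ with $p\in Q_j$. By condition (iii), every $x\in C_q$ can be steered to some $\bar x\in C_p$. Since $w$ is decreasing, the trajectory crosses the $j$th bump and no other. By \eqref{eq:Y}, $Y(\bar x)-Y(x)\in[0,\mu]e_i$. It follows that
\begin{equation}\label{eq:box}
\begin{gathered}
a_l(p)\le a_l(q),\qquad b_l(p)\ge b_l(q)\qquad(l\ne i),\\
a_i(p)\le a_i(q)+\mu,\qquad b_i(p)\ge b_i(q).
\end{gathered}
\end{equation}

Now take a sequence of points of $C_q$ along which $Y_i$ tends to $b_i(q)$. From each of them apply $u=1$ until $w=w_j$, which increases $Y_i$ by $\mu$. By condition (ii), each endpoint lies in $C_p$ for some transition $q\to p$, and then $p\in Q_j$. Since $Q$ is finite, one $p$ serves for infinitely many of these points. For this $p$ we have $b_i(p)\ge b_i(q)+\mu$, and \eqref{eq:box} gives $B_q+\mu e_i\subseteq B_p$. In the same way, applying $u=0$ from points along which $Y_i$ tends to $a_i(q)$ gives a successor $p\in Q_j$ with $a_i(p)\le a_i(q)$, and then $B_q\subseteq B_p$. This proves the claim.

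Applying the claim $d$ times, we obtain the following for $0\le k<J$:
\begin{equation}\label{eq:round}
\begin{gathered}
\text{for all }q\in Q_{kd}\text{ and }e\in\{0,e_1,\dots,e_d\},\\
\text{there is }p\in Q_{(k+1)d}\text{ with }B_q+\mu e\subseteq B_p.
\end{gathered}
\end{equation}

\emph{Step 2: counting.} We use the potential function of \cite[Section 4]{Wang24}. Let $G=[0,1]^d\cap\mu\mathbb Z^d$, which has at least $\mu^{-d}$ points. For $z\in G$ and $0\le k\le J$ put
\[
\Phi_k(z)=\max\Big\{\sum_{l=1}^d(b_l(q)-z_l):q\in Q_{kd},\ z\in B_q\Big\},
\]
and let $q(k,z)$ be a maximizer. The maximum is over a nonempty set, because the point $(w_{kd},w_{kd}z)\in X$ lies in some cell. Moreover $0\le\Phi_k(z)\le12d\eps$.

Fix $z$ and $k<J$, and write $q=q(k,z)$. Taking $e=0$ in \eqref{eq:round} gives $\Phi_{k+1}(z)\ge\Phi_k(z)$. If $z_l\ge a_l(q)+\mu$ for some $l$, then $z\in B_q+\mu e_l$, and taking $e=e_l$ gives $\Phi_{k+1}(z)\ge\Phi_k(z)+\mu$. For a fixed $z$ this can happen for at most $12d\eps/\mu\le J/2$ values of $k$. For the other values of $k<J$,
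\begin{equation}\label{eq:corner}
a_l(q)\le z_l<a_l(q)+\mu\qquad\text{for all }l.
\end{equation}
So at least $\frac12J\mu^{-d}$ pairs $(k,z)$ satisfy \eqref{eq:corner}. On these pairs the map $(k,z)\mapsto q(k,z)$ is injective. Indeed, the state determines $k$ because the sets $Q_{kd}$ are disjoint, and it determines $z\in\mu\mathbb Z^d$ by \eqref{eq:corner}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Below, $c_1,c_2,c_3$ are positive constants that depend only on $n$ and $\varphi$.

(a) Let $J=\lfloor c_0/(2400d^3\eps)\rfloor$, which is positive for small $\eps$. Let $\alpha=1/(10dJ)$ and $\zeta=1$. A comb with these parameters fits in $[1/2,1]$. Extended by zero, it defines a smooth $\gamma\in\Gamma$. We have $\mu=c_0/(100d^2J^2)$ and $J\mu\ge24d\eps$. Lemma \ref{lem:comb} gives $\mathcal N(\gamma,\eps)\ge\frac12J^{2d+1}$, and $2d+1=2n-1$.

(b) Choose disjoint closed intervals in $[1/2,1]$ of lengths $1/(4k^2)$, $k\ge1$. This is possible because the lengths sum to less than $1/2$. In the $k$th interval place a comb with
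\[
J_k=2^k,\qquad\alpha_k=\frac{1}{20dk^22^k},\qquad\zeta_k=\frac1k,
\]
and let $\gamma$ vanish elsewhere. The combs have disjoint supports and their $C^1$ norms tend to zero. So their sum converges in $C^1$, and $\gamma\in\Gamma$. Here $\mu_k=c_1k^{-5}4^{-k}$, with $c_1=c_0/(400d^2)$.

For small $\eps$, let $k$ be the largest index with $J_k\mu_k=c_1k^{-5}2^{-k}\ge24d\eps$. Then $k\le\log_2(1/\eps)$, and maximality gives $2^k\ge c_2\eps^{-1}k^{-5}$. By Lemma \ref{lem:comb},
\[
\mathcal N(\gamma,\eps)\ge\tfrac12c_1^{-d}k^{5d}2^{k(2d+1)}\ge c_3\,\eps^{-(2d+1)}k^{-5(d+1)}.
\]
Since $d+1=n$, this proves (b).
\end{proof}

\section{Discussion}\label{sec:disc}

We close by relating the results to the work listed in the introduction and by recording where the tools come from.

\textbf{Exact bisimulation:}
The quotients in \cite{AD94,LPS00} account for transitions of every duration and make no error. Their finiteness comes from the structure of clocks or from definability of the flow. Theorem \ref{th:main} also accounts for every duration. It accepts an error $\eps$ and assumes $\delta$--GAS, and in return it applies to Lipschitz dynamics driven by measurable inputs.

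\textbf{Periodic sampling:}
The closest result is Theorem 4.1 of \cite{PGT08}. It gives a model $\eps$--bisimilar to $T_\tau(\Sigma)$ when $\beta(\eps,\tau)<\eps$ and the quantization is fine enough. Disturbances are added in \cite{PT09}. In \cite{GPT10}, Lyapunov functions make arbitrary sampling periods possible for switched systems. From these papers we keep the idea of absorbing rounding errors through incremental stability. In their conditions, however, the admissible mesh tends to zero with $\tau$, so they yield no finite model in the limit. The new ingredient here is the backlog, which lets one finite model answer transitions of all durations. Theorems \ref{th:upper} and \ref{th:lower} show that the unsampled problem is also quantitatively different: for contractive systems the worst-case exponent rises from $n$ to exactly $2n-1$.

\textbf{Timing tolerances:}
Kader, Girard and Saoud \cite{KGS18} show that periodic models of switched systems remain approximately bisimilar when the period varies in a suitable interval. Kido, Sedwards and Hasuo \cite{KSH17} allow bounded delays, with at most one switch per period. We impose no lower bound on the duration of a transition or on the time between input changes. Bisimulation with a timing tolerance is not new: see \cite{HMP05,JDDP09}, on whose ideas Definition \ref{def:timed} is modeled. Yan et al.\ \cite{YJLWZ16} use a notion with a tolerance on each transition to discretize hybrid processes. Their continuous phases are globally asymptotically stable differential equations without a free input signal, so the branching at every instant that we have to match does not arise within those phases.

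\textbf{One--sided relations:}
Yu and Dimarogonas \cite{YD19} avoid time discretization and obtain approximate simulation through a control interface. Robustness margins handle the behavior between samples for linear-time specifications in \cite{LO16,Liu19}. These results do not need incremental stability of the open-loop system, but they do not give a bisimulation with it.

\textbf{Origin of the tools:}
On the full lattice, \eqref{eq:trans} is the set-valued Euler scheme on a grid, familiar from the numerical analysis of differential inclusions \cite{BR07}. Infinite-horizon stability estimates for Euler schemes under a negative one-sided Lipschitz constant appear in \cite{BF18}. Such estimates compare trajectories, whereas a bisimulation must also let the two systems exchange the roles of leader and follower at any instant. The boxes and the potential function in Lemma \ref{lem:comb} are due to Wang \cite{Wang24}, who credits interval labels to \cite{ABJ22}. In that setting the automaton reads the input word, and the inclusions \eqref{eq:round} are immediate. Our contribution is the system \eqref{eq:ex} together with Step 1, which derives these inclusions from a relation that observes neither inputs nor durations.

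Several questions remain open. For contractive systems the worst-case upper and lower bounds differ by a factor $\log(1/\eps)$. For the larger class of exponentially $\delta$--GAS systems we have shown only that the worst-case exponent lies between $2n-1$ and $2n$. The single system in Theorem \ref{th:lower}(b) is only $C^1$, and bounds on higher derivatives may allow smaller models. Finally, we have not considered adversarial disturbances, which would call for an unsampled version of the alternating bisimulations of \cite{PT09}.

\begin{thebibliography}{YJLWZ16}

\bibitem[ABJ+22]{ABJ22}
M.~Ajtai, V.~Braverman, T.~S. Jayram, S.~Silwal, A.~Sun, D.~P. Woodruff, and S.~Zhou.
The white-box adversarial data stream model.
In \emph{Proc. ACM Symposium on Principles of Database Systems}, 2022.

\bibitem[AD94]{AD94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
\emph{Theoretical Computer Science}, 126(2):183--235, 1994.

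\bibitem[Ang02]{Angeli}
D.~Angeli.
A Lyapunov approach to incremental stability properties.
\emph{IEEE Transactions on Automatic Control}, 47(3):410--421, 2002.

\bibitem[BF18]{BF18}
R.~Baier and E.~Farkhi.
Discrete Filippov-type stability for one-sided Lipschitzian difference inclusions.
In \emph{Control Systems and Mathematical Methods in Economics}, pages 27--55. Springer, 2018.

\bibitem[BR07]{BR07}
W.-J. Beyn and J.~Rieger.
Numerical fixed grid methods for differential inclusions.
\emph{Computing}, 81:91--106, 2007.

\bibitem[GP07]{GP07}
A.~Girard and G.~J. Pappas.
Approximation metrics for discrete and continuous systems.
\emph{IEEE Transactions on Automatic Control}, 52(5):782--798, 2007.

\bibitem[GPT10]{GPT10}
A.~Girard, G.~Pola, and P.~Tabuada.
Approximately bisimilar symbolic models for incrementally stable switched systems.
\emph{IEEE Transactions on Automatic Control}, 55(1):116--126, 2010.

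\bibitem[HMP05]{HMP05}
T.~A. Henzinger, R.~Majumdar, and V.~S. Prabhu.
Quantifying similarities between timed systems.
In \emph{Formal Modeling and Analysis of Timed Systems}. Springer, 2005.

\bibitem[JDDP09]{JDDP09}
A.~A. Julius, A.~D'Innocenzo, M.~D. Di~Benedetto, and G.~J. Pappas.
Approximate equivalence and synchronization of metric transition systems.
\emph{Systems \& Control Letters}, 58(2):94--101, 2009.

\bibitem[KGS18]{KGS18}
Z.~Kader, A.~Girard, and A.~Saoud.
Symbolic models for incrementally stable switched systems with aperiodic time sampling.
In \emph{IFAC Conference on Analysis and Design of Hybrid Systems}, 2018. hal-01760789.

\bibitem[KSH17]{KSH17}
K.~Kido, S.~Sedwards, and I.~Hasuo.
Bounding errors due to switching delays in incrementally stable switched systems (extended version).
arXiv:1712.06311, 2017.

\bibitem[Liu19]{Liu19}
J.~Liu.
Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications.
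arXiv:1903.06368, 2019.

\bibitem[LO16]{LO16}
J.~Liu and N.~Ozay.
Finite abstractions with robustness margins for temporal logic-based control synthesis.
\emph{Nonlinear Analysis: Hybrid Systems}, 22:1--15, 2016.

\bibitem[LPS00]{LPS00}
G.~Lafferriere, G.~J. Pappas, and S.~Sastry.
O-minimal hybrid systems.
\emph{Mathematics of Control, Signals, and Systems}, 13(1):1--21, 2000.

\bibitem[Mil89]{Milner}
R.~Milner.
\emph{Communication and Concurrency}. Prentice Hall, 1989.

\bibitem[Par81]{Park}
D.~Park.
Concurrency and automata on infinite sequences.
In \emph{Theoretical Computer Science}, LNCS 104, pages 167--183. Springer, 1981.

\bibitem[PGT08]{PGT08}
G.~Pola, A.~Girard, and P.~Tabuada.
Approximately bisimilar symbolic models for nonlinear control systems.
\emph{Automatica}, 44(10):2508--2516, 2008. arXiv:0706.0246.

\bibitem[PT09]{PT09}
G.~Pola and P.~Tabuada.
Symbolic models for nonlinear control systems: alternating approximate bisimulations.
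\emph{SIAM Journal on Control and Optimization}, 48(2):719--733, 2009.

\bibitem[Wan24]{Wang24}
Y.~Wang.
Tight streaming lower bounds for deterministic approximate counting.
arXiv:2406.12149, 2024.

\bibitem[YD19]{YD19}
P.~Yu and D.~V. Dimarogonas.
Approximately symbolic models for a class of continuous-time nonlinear systems.
arXiv:1909.09040, 2019.

\bibitem[YJLWZ16]{YJLWZ16}
G.~Yan, L.~Jiao, Y.~Li, S.~Wang, and N.~Zhan.
Approximate bisimulation and discretization of Hybrid CSP.
arXiv:1609.00091, 2016.

\end{thebibliography}

\end{document}
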